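# Min-Degree Bias, Growing Sparsity and Ill-Conditioned Holdouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how sparse a Boolean task must be for the *min-degree bias* to hold under *generalization on the unseen (GOTU)*. Abbe, Bengio, Lotfi and Rizk proved that a wide random features model in diverging dimension $d$ learns the min-degree interpolator when the task involves a constant number $P$ of bits. We show that, under a mild condition on the activation, their theorem extends to $P=(1+o(1))\log_2\log_2 d$ and no further. For the lower bound, we construct a holdout on which a parity is its own min-degree interpolator, and yet the model gives that parity an arbitrarily small coefficient until $d$ reaches $2^{\Omega(2^P/\sqrt P)}$. Conversely, $d=2^{O(\sqrt P\,2^P)}$ suffices for every task. The construction has two further implications: (1) the same barrier applies to any architecture trained with noisy gradients at polynomial cost; (2) polynomial threshold functions of $P$ bits can require weight $2^{\Omega(2^P/\sqrt P)}$, which improves Podolskii's bound $2^{\Omega(2^{2P/5})}$ and is optimal up to a factor $O(P)$ in the exponent.

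## 1. Introduction

When part of the input space is withheld at training, the behavior of a model on that part is decided by its implicit bias. Abbe et al. (2024) proposed a precise description of this bias for Boolean inputs: the model selects the interpolator whose Fourier mass sits on the lowest possible degrees. They proved this for the random features (RF) model when the target and the holdout depend on $P=O(1)$ of the $d$ input bits, the width diverges, and then $d$ diverges.

Their experiments suggest that constant sparsity is too cautious an assumption. The bias is already visible in dimension $15$, and in their examples it weakens mainly when $d$ is close to the number of active bits. One could thus hope for a theorem with $P$ a power of $d$, or at least logarithmic in $d$.

We show that no such theorem exists. Minimizing the degree gives each degree absolute priority over the one below it, whereas the RF model gives it a priority of about $d$. The two rules differ when a low-degree polynomial almost vanishes on the seen domain without vanishing exactly. We determine how close to vanishing it can be, and this locates the threshold.

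### 1.1 Main Contributions

All logarithms are in base 2, and $\ell=\log\log d$.

1. We find the range of sparsities on which the RF model has the min-degree bias (Corollary 7):

   (i) it holds on all $P$-sparse tasks if $P\le \ell-\frac12\log\ell$;

   (ii) it fails for a parity target if $P\ge\ell+\frac12\log\ell+O(1)$;

   (iii) for targets of fixed degree $k$, the threshold is $P=\Theta\big((\log d/\log\log d)^{1/k}\big)$.

2. We show that no architecture trained with noisy gradients at polynomial cost passes the $\log\log d$ barrier (Theorem 8).

3. We prove that the largest weight needed by a polynomial threshold function of $P$ bits is $2^{2^{P+O(\log P)}}$ (Theorem 10). The best earlier bounds we know place the top exponent between $0.4P$ and $P$, up to lower-order terms.

4. We show that monotone holdouts, such as frozen bits and Hamming balls, behave much better: with the exponential activation their threshold is $\Theta(\log d)$ (Proposition 11).

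## 2. Generalization on the Unseen with Growing Sparsity

We keep the setting of Abbe et al. (2024), except that $P$ may depend on $d$. Write $g=\sum_T\hat g(T)\chi_T$ with $\chi_T(x)=\prod_{i\in T}x_i$. Inner products and norms refer to the uniform distribution. We denote by $g^{=j}$ the degree-$j$ part of $g$, and define $g^{\le j}$, $g^{>j}$, etc. accordingly.

**Definition 1 (Sparse task).** A $P$-sparse task is a pair $(h,S)$, where $h:\{\pm1\}^P\to\mathbb R$ and $\emptyset\ne S\subsetneq\{\pm1\}^P$. The target on $\{\pm1\}^d$ is $f(x)=h(x_1,\dots,x_P)$, and $x$ is seen exactly when $(x_1,\dots,x_P)\in S$. An interpolator is a function that equals $f$ on all seen inputs. The min-degree interpolator $\mathrm{MD}(h,S)$ is the unique interpolator $g$ that lexicographically minimizes $(\|g^{=d}\|,\dots,\|g^{=0}\|)$.

The GOTU error of an interpolator $g$ is its mean squared error on the unseen inputs, so it is at least $\|g-f\|^2$.

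**Definition 2 (RF model and its spectrum).** The RF model is $N^{-1/2}\sum_{i\le N}a_i\phi_i(x)$, where $\phi_i(x)=\sigma(\langle w_i,x\rangle+b_i)$ and all weights and biases are independent $\mathcal N(0,1/d)$. The activation $\sigma$ is continuous with a finite fourth moment under $\mathcal N(0,2)$. We set
$$\lambda_j=\mathbb E[\hat\phi_1(T)^2]\quad(|T|=j),\qquad \|g\|_\lambda^2=\sum_T\frac{\hat g(T)^2}{\lambda_{|T|}},$$
with $0/0=0$. For $\|h\|_\lambda<\infty$, let $\mathrm{RF}_\lambda(h,S)$ be the interpolator that minimizes $\|\cdot\|_\lambda$.

For fixed $d$, the interpolating RF model of least $\|a\|_2$ converges to $\mathrm{RF}_\lambda(h,S)$ as $N\to\infty$ (Abbe et al., 2024, Appendix A.1; we recall the argument in Appendix A.4). This is the solution found by gradient descent from $a=0$.

Averaging an interpolator over the last $d-P$ bits preserves interpolation and only deletes Fourier coefficients. Hence $\mathrm{MD}$ and $\mathrm{RF}_\lambda$ depend on the first $P$ bits only, and we work on $\{\pm1\}^P$.

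**Definition 3 (Gap).** For a given activation, let
$$\mathrm{Gap}(d,P)=\sup_{S,\ \|h\|\le1}\|\mathrm{RF}_\lambda(h,S)-\mathrm{MD}(h,S)\|.$$
Let $\mathrm{Gap}_k(d,P)$ be the same supremum restricted to $\deg h\le k$.

Both gaps are nondecreasing in $P$. The theorem of Abbe et al. (2024) says that $\mathrm{Gap}(d,P)\to0$ for fixed $P$.

## 3. Results

### 3.1 Preliminaries

**Conjunctions.** We identify a point of $\{\pm1\}^P$ with the set of its $-1$ coordinates. Let $m_T(x)=\prod_{i\in T}\frac{1-x_i}{2}=\mathbf 1[T\subseteq x]$. Then
$$m_T=2^{-|T|}\sum_{R\subseteq T}(-1)^{|R|}\chi_R,\qquad \chi_R=\sum_{T\subseteq R}(-2)^{|T|}m_T. \tag{1}$$
A function $g$ of degree at most $k$ has a unique expansion
$$g=\sum_{|T|\le k}\gamma_Tm_T,\qquad \gamma_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}g(R). \tag{2}$$

**Condition number of a holdout.** Let $I$ be the space of functions that vanish on $S$, and put
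$$I_j=\{u\in I:\deg u\le j\},\qquad W_j=\{u^{=j}:u\in I_j\}.$$
Let $Q$ be the orthogonal projection onto $W_0\oplus\dots\oplus W_P$. It preserves the top-degree part of each $u\in I$, so it is injective on $I$. Since $\dim W_j=\dim I_j-\dim I_{j-1}$, it maps $I_j$ bijectively onto $W_0\oplus\dots\oplus W_j$. Let $K_k$ be the least number $\ge1$ such that $\|u\|\le K_k\|Qu\|$ on $I_k$. We call $K(S)=K_P$ the *condition number* of $S$.

**Activations.** An activation that is *strongly expressive up to $k$* in the sense of Abbe et al. (2024) has $\lambda_j=\Theta(d^{-j})$ for $j\le k$. For growing degrees we need a quantitative version.

**Definition 4 (Uniformly expressive).** An activation is uniformly expressive if, for some $C$, its coefficients in the orthonormal Hermite basis satisfy $|\alpha_j|\ge\exp(-C(j+1)^C)$ for all $j\ge0$.

One example is $e^z$, for which $\alpha_j=\sqrt{e/j!}$. Another is the shifted ReLU $\max(z-\frac12,0)$. There $\alpha_0,\alpha_1>0$, and for $j\ge2$ the number $\sqrt{j!}\,\alpha_j$ is a fixed positive multiple of $\mathrm{He}_{j-2}(\frac12)$, which is an odd integer divided by $2^{j-2}$.

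### 3.2 Main Theoretical Results

#### 3.2.1 A Preview with a Linear Target

Suppose that the seen patterns on five bits are
$$\emptyset,\quad\{1,4\},\quad\{2,4\},\quad\{3,4\},\quad\{1,2,3,5\},\quad\{1\}.$$
No nonzero linear function vanishes on all six, so every linear target is its own min-degree interpolator. However, $p=m_{\{1\}}+m_{\{2\}}+m_{\{3\}}-m_{\{4\}}-3m_{\{5\}}$ vanishes on the first five and equals $1$ on the sixth. Four more bits and four more patterns triple the last coefficient again. After $t$ such stages, $p$ has a coefficient $\pm3^t$, while its only nonzero seen value is still $1$.

A quadratic with bounded coefficients cancels that value: $u=p-m_{\{1\}}(1-m_{\{2\}}-m_{\{4\}})$ vanishes on the seen domain. Now let the target be the last bit. Adding a suitable multiple of $u$ removes a constant fraction of its degree-1 mass and creates degree-2 mass of order $9^{-t}$. The min-degree rule refuses this trade. The RF model charges only about $d$ times more for degree 2, so it accepts the trade when $d\ll9^t$.

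This example gains a constant factor per variable. Our construction gains a constant factor per *monomial*.

#### 3.2.2 Results for the Random Features Model

The next two theorems hold for arbitrary nonnegative sequences $\lambda$. They therefore cover every kernel that depends only on the Hamming distance.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there are $c>0$ and $P_0$ with the following property. For all $P\ge P_0$ and $1\le k\le P/2$, there are a set $S\subset\{\pm1\}^P$ and a parity $\chi=\chi_{T^*}$ of degree $k$ such that:*

*(i) $\chi$ is the only interpolator of $(\chi,S)$ of degree at most $k$. In particular, $\mathrm{MD}(\chi,S)=\chi$.*

*(ii) Suppose that $\lambda_j\ge P^2\lambda_{j+1}$ for $j<k$ and*
$$0<\lambda_k\le 2^{\,c\binom Pk\log(P/k)}\,\lambda_{k+1}.$$
*Then $g=\mathrm{RF}_\lambda(\chi,S)$ satisfies $0\le\hat g(T^*)\le\epsilon$, and its GOTU error is at least $(1-\epsilon)^2$.*

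Thus the min-degree rule predicts perfect extrapolation, while the model does essentially no better than the zero function.

*Proof Sketch.* We order a constant fraction of all $(k-1)$-sets so that any two consecutive ones lie in a $k$-set that contains no later one. A small block of extra bits acts as an amplifier, as in the preview, and is reused at every step of this order. The interpolation conditions become a triangular system whose solution grows geometrically. See Appendices A.1 and A.2.

**Theorem 6.** *Let $(h,S)$ be a $P$-sparse task with $\|h\|\le1$, and let $e=\mathrm{RF}_\lambda(h,S)-\mathrm{MD}(h,S)$.*

*(i) We have $K(S)\le2^{\sqrt P\,2^P/4}$.*

*(ii) If $0<\lambda_{j+1}\le\eta\lambda_j$ for all $j<P$ and $\sqrt P\,\eta K(S)^2\le\frac12$, then $\|e\|\le4\sqrt P\,\eta K(S)^3$.*

*(iii) Let $\deg h\le k$, where $1\le k\le P$, and let $D=\sum_{j\le k}\binom Pj$. Suppose that $0<\lambda_{j+1}\le\eta\lambda_j$ for $j<k$, that $\lambda_j\le\eta\lambda_k$ for $k<j\le P$, and that $\eta\le D^{-2D}$. Then $\|e\|\le8D^{2D}\sqrt\eta$.*

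*Proof Sketch.* The projection $Q$ annihilates the min-degree interpolator and nearly annihilates the RF solution, so the condition number controls their distance. To bound it, we use that $Q$ is a contraction whose determinant on $I$ cannot be too small, because the top coefficients of an integer-valued function lie in a lattice. See Appendix A.3.

**Corollary 7.** *Fix $\epsilon\in(0,1)$, and let $d\to\infty$ with $P\le d$.*

*(i) Let $\sigma$ be uniformly expressive. There is $C=C(\epsilon)$ such that*
$$\mathrm{Gap}(d,P)\le d^{-1/4+o(1)}\ \text{ if }P\le\ell-\tfrac12\log\ell,\qquad \mathrm{Gap}(d,P)\ge1-\epsilon\ \text{ if }P\ge\ell+\tfrac12\log\ell+C.$$

*(ii) Fix $k\ge1$, let $\sigma$ be strongly expressive up to $k+1$, and put $P_k=(\log d/\log\log d)^{1/k}$. There are $c_k,C_{k,\epsilon}>0$ such that*
$$\mathrm{Gap}_k(d,P)\le d^{-1/4}\ \text{ if }P\le c_kP_k,\qquad \mathrm{Gap}_k(d,P)\ge1-\epsilon\ \text{ if }P\ge C_{k,\epsilon}P_k.$$

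The proof is in Appendix A.4.

#### 3.2.3 Results for Arbitrary Architectures

Let $F(x;\theta)$ be any model with $\|\nabla_\theta F\|_2\le B$. A *noisy gradient method* runs for $J$ steps. At each step it chooses $\theta$ and a distribution $\mu$ on seen inputs, and receives
$$\mathbb E_{x\sim\mu}\big[(F(x;\theta)-f(x))\nabla_\theta F(x;\theta)\big]+\mathcal N(0,\tau^2\mathrm{Id}).$$
Its choices and its output $\tilde f$ may depend on the target only through the vectors received so far. This allows mini-batches, adaptive step sizes and curricula.

**Theorem 8.** *There is $c>0$ such that, for all large $P$, there are two tasks $(h_+,S)$ and $(h_-,S)$ with $\|h_\pm\|=1$ and $\mathrm{MD}(h_\pm,S)=h_\pm$ for which the following holds. On at least one of them, any given noisy gradient method satisfies*
$$\Pr\big[\|\tilde f-f\|\ge1\big]\ge\frac12-\frac{B\sqrt J}{\tau}\,2^{-c2^P/\sqrt P}.$$

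If $B$, $J$ and $1/\tau$ are polynomial in $d$, the bias therefore fails at $P=\ell+\frac12\log\ell+O(1)$.

*Proof Sketch.* On the holdout of Theorem 5, two distant real-valued polynomials of degree $\lfloor P/2\rfloor$ have doubly exponentially close labels. See Appendix A.5.

**Remark 9.** Theorem 8 uses real-valued labels. Boolean labels meet a different obstruction. On the same holdout, a $\pm1$-valued conjunction has a min-degree interpolator of norm $2^{\Omega(2^P/\sqrt P)}$ (Appendix A.5). Beyond the $\log\log d$ barrier, no model with polynomially bounded outputs can approximate this interpolator.

## 4. Weights of Polynomial Threshold Functions

The *weight* of a polynomial $\sum_T\gamma_Tm_T$ with integer coefficients is $\sum_T|\gamma_T|$. Use the convention $\operatorname{sgn}0=1$. Let $\mathrm{Wt}(P,k)$ be the least number such that every function $\operatorname{sgn}q$ on $P$ bits with $\deg q\le k$ is the sign of an integer polynomial of degree at most $k$ and at most that weight. Podolskii (2013) proved $\max_k\mathrm{Wt}(P,k)\ge2^{\Omega(2^{2P/5})}$ and noted the upper bound $2^{O(P2^P)}$. We improve both.

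**Theorem 10.** *There is an absolute constant $c>0$ such that, for all large $P$ and $1\le k\le P/2$,*
$$c\binom Pk\log\frac Pk\ \le\ \log\mathrm{Wt}(P,k)\ \le\ \frac P2\binom{P-1}{k}+3P.$$
*The upper bound holds for all $k\le P$. Consequently,*
$$2^{\Omega(2^P/\sqrt P)}\le\max_k\mathrm{Wt}(P,k)\le2^{O(\sqrt P\,2^P)}.$$

The proof is in Appendix A.6.

## 5. Min-Degree Bias on Monotone Holdouts

Call $S$ *monotone* if it is closed under changing a $-1$ to a $+1$. Examples include freezing a bit to $+1$, forbidding the all-$(-1)$ pattern on some bits, and training on a Hamming ball. Most holdouts tested by Abbe et al. (2024) are of this kind. Such holdouts cannot display the doubly exponential effect.

**Proposition 11.** *If $S$ is monotone, then $K(S)\le2^{3P/2}$. For $\sigma(z)=e^z$, the gap restricted to monotone $S$ tends to $0$ if $P\le\frac15\log d$, and tends to infinity if $P\ge2\log d$.*

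The proof is in Appendix A.7.

## 6. Related Literature

A low-degree bias under a frozen bit was proposed by Abbe et al. (2022). The GOTU setting, the min-degree interpolator, the use of vanishing ideals and the reduction of the RF model to a weighted Fourier norm are due to Abbe et al. (2024). Pushkin, Berthier and Abbe (2024) extended the theory to roots of unity and to small features, and showed that the bias can fail for other non-Boolean inputs. These theorems concern a fixed number of active coordinates. Zhou et al. (2024) and Abbe et al. (2024, Section 7.1) observed failures experimentally when $P$ is close to $d$. We know of no earlier threshold for growing $P$.

The approximation of lexicographic by weighted least squares, under the control of a condition number, is familiar from the layered least squares method of Vavasis and Ye (1996). Theorem 6(ii) is an estimate of that type. The spaces $W_j$ of leading forms also underlie the least interpolation of de Boor and Ron (1990).

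Håstad (1994) showed that linear threshold functions can require weight $P^{\Omega(P)}$. Alon and Vu (1997) built on this to construct ill-conditioned $0/1$ matrices. We use their matrices in our amplifier, and we follow their way of deriving a threshold function from an ill-conditioned system. The idea of passing a growing coefficient along a path of monomials is due to Podolskii (2009, 2013), who obtained $\mathrm{Wt}(P,k)=P^{\Omega(P^k)}$ for constant $k$. Babai et al. (2021) study exact threshold functions. Podolskii's paths take one linear form from each of $k$ blocks of variables, and so cover an exponentially small fraction of the monomials when $k$ is linear in $P$. The path of Lemma 12 covers a constant fraction, which accounts for our improvement. Theorem 8 is a standard two-point argument, in a noisy gradient model like that of Abbe and Sandon (2018), applied to our holdout.

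## 7. Conclusions and Future Directions

As a guarantee over all sparse tasks, the min-degree bias of random features extends to sparsity $(1+o(1))\log\log d$ and stops there. The same holdouts limit other gradient-trained models and nearly determine the maximal weight of polynomial threshold functions.

Two questions remain. (1) Our bounds on the logarithm of the required dimension are $\Omega(2^P/\sqrt P)$ and $O(\sqrt P\,2^P)$. This leaves a window of width $\log\log\log d+O(1)$ for the sparsity threshold. (2) Our lower bounds concern the worst case. We do not know whether a random holdout has condition number $2^{O(P)}$, as monotone holdouts do.

## Appendix A. Proofs

### A.1 Construction of the Holdout

**Lemma 12 (Ladder).** *Let $0\le j<n$ and $L=\binom{n-1}{j}$. There are $j$-subsets $T_1,\dots,T_L$ and $(j+1)$-subsets $Y_1,\dots,Y_L$ of $[n]$ such that*
$$T_i\subset Y_i,\qquad T_{i-1}\subset Y_i\ \ (i\ge2),\qquad T_{i'}\not\subset Y_i\ \ (i'>i).$$
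*In particular, the $T_i$ are distinct, and so are the $Y_i$.*

**Proof.** We use induction on $n$. If $j=0$ or $j=n-1$, then $L=1$ and any pair $T_1\subset Y_1$ works.

Otherwise, take two ladders on $[n-1]$: a ladder $(T_i,Y_i)$ for $j$, of length $L_1=\binom{n-2}{j}$, and a ladder $(T'_i,Y'_i)$ for $j-1$, of length $\binom{n-2}{j-1}$. Both $Y'_1$ and $T_{L_1}$ have size $j$. Relabel the ground set of the second ladder so that $Y'_1=T_{L_1}$. List the first ladder, followed by the pairs $(T'_i\cup\{n\},Y'_i\cup\{n\})$.

The total length is $\binom{n-1}j$, and the three properties hold within each part. At the junction, $T_{L_1}\subset Y'_1\cup\{n\}$. Finally, every set in the second part contains $n$, so it lies in no $Y_i$ of the first part. ∎

For $v\in\mathbb R^r$ and $C\subseteq[r]$, write $v(C)=\sum_{a\in C}v_a$.

**Lemma 13 (Amplifier).** *For all large $s$ and $r=2s+2$, there are $v\in\mathbb R^r$, a set $A\subseteq[r]$, a family $\mathcal C$ of subsets of $[r]$, and $G\ge s\cdot s^{s/3}$ such that:*

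- *the vectors $z$ with $z(C)=0$ for all $C\in\mathcal C$ are exactly the multiples of $v$;*
- *$v(A)=1$ and $v_r=-G$;*
- *$\|v\|_2^2\le(1+3/s)G^2$ and $\|v\|_1\le4G$.*

**Proof.** Alon and Vu (1997) proved that the largest possible absolute value of an entry of the inverse of an invertible $s\times s$ matrix with $0/1$ entries is $s^{(1/2+o(1))s}$. Take an extremal matrix $M$, and let $t=|(M^{-1})_{ji}|\ge s^{s/3}$ be this largest value.

Set $(v_1,\dots,v_s)=M^{-1}e_i$. View the rows of $M$ as sets, let $A$ be row $i$, and put the other rows in $\mathcal C$. Then $v(A)=1$, and these constraints determine the first $s$ coordinates up to scale. We add the remaining coordinates, each with one constraint that determines it.

- Set $v_{s+1}=-v_j$, with constraint $\{j,s+1\}$. Let $j'\in\{j,s+1\}$ be the index with $v_{j'}=-t$.
- For $s+2\le a\le2s+1$, set $v_a=t$, with constraint $\{j',a\}$.
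- Set $v_r=-st$, with constraint $\{s+2,\dots,r\}$.

Put $G=st$. The first $2s+1$ coordinates have absolute value at most $G/s$, which gives the norm bounds. ∎

The Alon–Vu theorem only supplies the factor $\log(P/k)$ below. For $k=\lfloor P/2\rfloor$, the identity matrix would do.

**Proposition 14.** *For every $\delta>0$ there are $c>0$ and $P_0$ such that the following holds for $P\ge P_0$ and $1\le k\le P/2$. There are $S\subset\{\pm1\}^P$, a point $y\in S$, a polynomial $p=\sum_{|T|=k}\gamma_Tm_T$, a $k$-set $T^*$ and a $(k+1)$-set $Y^*$ such that:*

*(a) no nonzero function of degree at most $k$ vanishes on $S$;*

*(b) both $p$ and $m_{Y^*}$ equal $1$ at $y$ and vanish on $S\setminus\{y\}$;*

*(c) $\Gamma:=|\gamma_{T^*}|\ge2^{c\binom Pk\log(P/k)}$;*

*(d) $\sum_T\gamma_T^2\le(1+\delta)\Gamma^2$ and $\sum_T|\gamma_T|\le8\Gamma$.*

**Proof.** *Parameters.* Choose $s_0\ge3$ such that Lemma 13 applies for all $s\ge s_0$ and
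$$\frac{1+3/s_0}{1-(s_0-1)^{-2}}\le1+\delta.$$
Take the amplifier for $s=\max\{s_0,\lfloor P/(40k)\rfloor\}$. For large $P$ we have $2r\le P/5$, so $n=P-2r\ge k$. Take the ladder on $[n]$ with $j=k-1$, of length $L=\binom{n-1}{k-1}$.

The other $2r$ bits form two copies of $[r]$, numbered $0$ and $1$. For $a\in[r]$, let $a^{(i)}$ be the copy of $a$ numbered $i\bmod2$. We use the same notation for subsets of $[r]$.

*The seen set.* Let $S$ consist of:

1. all sets of size at most $k$, except the sets $T_i\cup\{a^{(i)}\}$ with $i\in[L]$ and $a\in[r]$;
2. the sets $T_i\cup C^{(i)}$ with $i\in[L]$ and $C\in\mathcal C$;
3. the sets $y_i=Y_i\cup A^{(i)}\cup\{r^{(i+1)}\}$ with $i\in[L]$.

Let $\deg q\le k$. By (2), $q$ vanishes on the first group if and only if
$$q=\sum_{i\in[L]}\sum_{a\in[r]}z_{i,a}\,m_{T_i\cup\{a^{(i)}\}}$$
for some numbers $z_{i,a}$. Since the $T_i$ are distinct and have equal size, we then have $q(T_i\cup C^{(i)})=\sum_{a\in C}z_{i,a}$. So $q$ also vanishes on the second group if and only if $z_{i,a}=c_iv_a$ for some $c_1,\dots,c_L$.

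In that case, the terms with index $i'$ contribute to $q(y_i)$ only if $T_{i'}\subset Y_i$. Their contribution is then $c_{i'}v(A)=c_{i'}$ if $i'\equiv i\pmod 2$, and $c_{i'}v_r=-Gc_{i'}$ otherwise. With $c_0=0$, the ladder properties give
$$q(y_i)=c_i-Gc_{i-1}+\sum_{i'\le i-2}\theta_{ii'}c_{i'},\qquad\theta_{ii'}\in\{0,1,-G\}. \tag{3}$$
This system is triangular with unit diagonal, which proves (a).

*The polynomial.* Let $y=y_1$. Let $p$ be the solution of (3) with $p(y_1)=1$ and $p(y_i)=0$ for $i\ge2$. Let $Y^*=Y_1\cup\{r^{(0)}\}$. A set in the first group is too small to contain $Y^*$, and a set in the second has only $k-1$ elements in $[n]$. Also, $Y^*\subseteq y_i$ if and only if $i=1$. This proves (b).

For $p$ we have $c_1=1$. We claim that $c_i\ge(G-1)c_{i-1}$ for $i\ge2$. Suppose this holds below $i$. Since $G-1\ge2$, the earlier terms are positive and $\sum_{i'\le i-2}c_{i'}\le c_{i-1}$. As $\theta_{ii'}\le1$, equation (3) gives $c_i\ge Gc_{i-1}-c_{i-1}$, as claimed.

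Put $T^*=T_L\cup\{r^{(L)}\}$. Then $\Gamma=Gc_L\ge(G-1)^L$. Moreover,
$$\sum_T\gamma_T^2=\|v\|_2^2\sum_ic_i^2\le\frac{1+3/s}{1-(G-1)^{-2}}\,\Gamma^2,\qquad\sum_T|\gamma_T|=\|v\|_1\sum_ic_i\le8\Gamma,$$
which proves (d).

*The size of $\Gamma$.* For $n'\ge4P/5$ we have $(k-1)/n'\le5k/(4P)\le5/8$. Since $1-z\ge e^{-2z}$ on $[0,5/8]$ and $r\le4s\le4s_0P/k$,
$$L=\binom{P-1}{k-1}\prod_{n'=P-2r}^{P-1}\Big(1-\frac{k-1}{n'}\Big)\ge e^{-5rk/P}\binom{P-1}{k-1}\ge e^{-20s_0}\binom{P-1}{k-1}.$$
Also $P/k\le80s\le s^8$, so
$$\log(G-1)\ge\frac s3\log s\ge\frac{P}{1920\,k}\log\frac Pk.$$
Multiplying the two bounds and using $\frac Pk\binom{P-1}{k-1}=\binom Pk$ proves (c). ∎

### A.2 Proof of Theorem 5

Apply Proposition 14 with $\delta=\epsilon/2$. Part (i) follows from (a).

For (ii), rescale so that $\lambda_k=1$, and put $\eta=P^{-2}$. Then $1/\lambda_j\le\eta^{k-j}$ for $j\le k$, and $1/\lambda_{k+1}\le\Gamma$. For large $P$ we also have $\Gamma\ge2^{cP}\ge P$.

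By minimality, $g$ is $\lambda$-orthogonal to every element of $I$ of finite norm. One such element is $\chi-g$. Hence
$$\hat g(T^*)=\langle\chi,g\rangle_\lambda=\|g\|_\lambda^2\ge0,\qquad\|\chi-g\|_\lambda^2=1-\hat g(T^*).$$
By (b), another is $u=p-m_{Y^*}$. Thus $\langle\chi-g,u\rangle_\lambda=\hat u(T^*)$, and the Cauchy–Schwarz inequality gives
$$1-\hat g(T^*)\ge\hat u(T^*)^2/\|u\|_\lambda^2. \tag{4}$$

By (1), $2^k|\hat u(T^*)|\ge\Gamma-\frac12$. We bound $\|u\|_\lambda$ in three parts.

- By (1) and (d), $2^k\|p^{=k}\|_\lambda\le\sqrt{1+\delta}\,\Gamma$.
- For $|T|=k$, we have $4^k\|m_T^{<k}\|_\lambda^2\le(1+\eta)^k-1\le2k\eta\le1/P$. By (d), $2^k\|p^{<k}\|_\lambda\le8\Gamma/\sqrt P$.
- We have $4^{k+1}\|m_{Y^*}\|_\lambda^2\le\Gamma+\frac{(1+\eta)^{k+1}-1}{\eta}\le\Gamma+2(k+1)\le4\Gamma$. So $2^k\|m_{Y^*}\|_\lambda\le\sqrt\Gamma\le\Gamma/\sqrt P$.

Substituting in (4),
$$1-\hat g(T^*)\ge\left(\frac{1-1/(2P)}{\sqrt{1+\epsilon/2}+9/\sqrt P}\right)^2\ge1-\epsilon$$
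for large $P$. The GOTU error is at least $\|g-\chi\|^2\ge(1-\hat g(T^*))^2\ge(1-\epsilon)^2$. ∎

### A.3 Proof of Theorem 6

**Lemma 15.** *Let $\Lambda\subset I_k$ be a lattice such that $\Lambda\cap I_j$ spans $I_j$ for every $j\le k$. Suppose that the degree-$j$ Fourier coefficients of every element of $\Lambda\cap I_j$ lie in $\theta_j\mathbb Z$, where $\theta_j>0$. Then*
$$K_k\le\operatorname{covol}(\Lambda)\prod_{j\le k}\theta_j^{-\dim W_j}.$$

**Proof.** Each $\Lambda\cap I_j$ is a primitive sublattice of the next. So $\Lambda$ has a basis $(u_i)$ whose first $\dim I_j$ elements span $I_j$, for every $j$. Exactly $\dim W_j$ of them have degree $j$.

The vectors $Qu_i$ are block triangular with respect to $W_0\oplus\dots\oplus W_k$. The $j$-th diagonal block consists of the independent vectors $u_i^{=j}$ with $\deg u_i=j$. After division by $\theta_j$, their Gram determinant is a positive integer. Therefore the $Qu_i$ span a volume of at least $\prod_j\theta_j^{\dim W_j}$.

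The product of the singular values of $Q|_{I_k}$ is thus at least $\prod_j\theta_j^{\dim W_j}/\operatorname{covol}(\Lambda)$. Each singular value is at most $1$, so the smallest is at least this product. ∎

**Part (i).** Let $\Lambda$ be the lattice of integer-valued functions in $I$. The indicators of unseen points form an orthogonal basis of it, so $\operatorname{covol}(\Lambda)=2^{-(P/2)\dim I}$. Each $I_j$ is defined by rational equations, so it is spanned by lattice points. By (1) and (2) we may take $\theta_j=2^{-j}$. Since $\dim I=\sum_j\dim W_j$, Lemma 15 gives
$$\log K(S)\le\sum_j\Big(j-\frac P2\Big)\dim W_j\le\sum_{j>P/2}\Big(j-\frac P2\Big)\binom Pj=\frac P2\binom{P-1}{\lfloor P/2\rfloor}\le\frac{\sqrt P\,2^P}{4}.$$
The last step uses $\binom{P-1}{i}\le2^{P-1}/\sqrt P$. The sum telescopes because
$$(2j-P)\binom Pj=P\left[\binom{P-1}{j-1}-\binom{P-1}{j}\right]. \tag{5}$$

**A common step.** Write $g=\mathrm{RF}_\lambda(h,S)$ and $g_*=\mathrm{MD}(h,S)$. Let $Q_k$ be the projection onto $W_0\oplus\dots\oplus W_k$, which agrees with $Q$ on $I_k$. For part (ii), take $k=P$.

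Adding a multiple of $u\in I_j$ to $g_*$ does not change its parts above degree $j$. Minimality therefore gives $\langle g_*,u^{=j}\rangle=0$, so $Q_kg_*=0$. Since $h-g_*\in I_k$, it follows that
$$\|g_*\|\le1+K_k\|Q_kh\|\le2K_k. \tag{6}$$

Now let $w\in W_j$ with $j\le k$, and take $u\in I_j$ with $Qu=w$. Then $u^{=j}=w$ and $\|u\|\le K_k\|w\|$. From $\langle g,u\rangle_\lambda=0$ we get
$$|\langle g,w\rangle|=\Big|\sum_{i<j}\frac{\lambda_j}{\lambda_i}\langle g^{=i},u^{=i}\rangle\Big|\le\eta K_k\|g\|\,\|w\|.$$
The sum is empty for $j=0$. Combining the orthogonal spaces $W_1,\dots,W_k$ and using (6),
$$\|Q_ke\|=\|Q_kg\|\le\sqrt k\,\eta K_k\big(\|e\|+2K_k\big). \tag{7}$$

**Part (ii).** Write $K=K(S)$. Since $e\in I$, inequality (7) gives
$$\|e\|\le K\|Qe\|\le\sqrt P\,\eta K^2(\|e\|+2K).$$
As $\sqrt P\eta K^2\le\frac12$, the claim follows.

**Part (iii).** Let $H$ be a matrix formed by a maximal independent set of the rows $(\chi_T(x))_{|T|\le k}$, $x\in S$. In Fourier coordinates, $I_k=\ker H$. For an integer matrix of full row rank, the lattice $\ker H\cap\mathbb Z^D$ has covolume at most $\sqrt{\det HH^\top}$ (see Bombieri and Vaaler, 1983). By Hadamard's inequality this is at most $D^{D/2}$. Lemma 15 with $\theta_j=1$ gives $K_k\le D^{D/2}$.

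Next we show that $e$ is close to $I_k$. Since $\deg g_*\le k$,
$$\|e^{>k}\|^2=\|g^{>k}\|^2\le\eta\lambda_k\|g\|_\lambda^2\le\eta\lambda_k\|h\|_\lambda^2\le\eta.$$
On $S$ we have $e^{\le k}=-e^{>k}$, so $H$ maps the coefficient vector of $e^{\le k}$ to a vector of length at most $2^{P/2}\sqrt\eta$. The matrix $H$ has at most $D$ singular values. Each is at most $D$, and their product is at least $1$, so each is at least $D^{1-D}$. Hence some $e'\in I_k$ satisfies
$$\|e-e'\|\le(1+D^{D-1}2^{P/2})\sqrt\eta\le\rho:=D^{3D/2}\sqrt\eta,$$
where we used $D\ge P+1$. By (7),
$$\|e\|\le\rho+K_k\big(\|Q_ke\|+\rho\big)\le2K_k\rho+\sqrt k\,\eta K_k^2\big(\|e\|+2K_k\big).$$
Finally, $\sqrt k\,\eta K_k^2\le\sqrt k\,D^{-D}\le\frac12$. Thus
$$\|e\|\le4K_k\rho+4\sqrt k\,\eta K_k^3\le8D^{2D}\sqrt\eta.\qquad∎$$

### A.4 The Spectrum of the RF Model and Proof of Corollary 7

We first recall the infinite-width limit of Abbe et al. (2024), to confirm that it does not need $P=O(1)$. Let $\Phi$ have columns $N^{-1/2}\hat\phi_i$, and delete the rows with $\lambda_{|T|}=0$, which vanish almost surely. Flipping the sign of one weight shows that $\mathbb E[\hat\phi_1(T)\hat\phi_1(T')]=0$ for $T\ne T'$. So $\Phi\Phi^\top\to\operatorname{diag}(\lambda_{|T|})$ almost surely. The least $\|a\|_2^2$ that produces $g$ is then $\hat g^\top(\Phi\Phi^\top)^{-1}\hat g$. The minimizer of a positive definite form on a fixed affine space is continuous in the form, so the limit is $\mathrm{RF}_\lambda(h,S)$.

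**Lemma 16.** *There is $\beta=\beta(\sigma)$ such that $\lambda_j\le\beta^2/\binom dj$ for all $j$. If $\sigma$ is uniformly expressive, then $\lambda_j=d^{-j+o(1)}$ uniformly over $0\le j\le2\ell$.*

**Proof.** Let $Z\sim\mathcal N(0,1)$. Comparing densities shows that $\beta^2=\sup_{1\le\nu\le\sqrt2}\mathbb E\sigma(\nu Z)^2$ is finite. Put $\nu_d=\sqrt{1+1/d}$. Parseval's identity gives $\sum_j\binom dj\lambda_j=\mathbb E\sigma(\nu_dZ)^2\le\beta^2$, as in Abbe et al. (2024). This proves the first claim. Since $\binom dj\ge(d/j)^j$, it also proves the upper bound in the second.

Let $H_j$ be the orthonormal Hermite polynomials, and let $\alpha_j(\nu)=\mathbb E[\sigma(\nu Z)H_j(Z)]$. By Mehler's formula,
$$\mathbb E[\phi_1(x)\phi_1(x')]=\sum_{i\ge0}\alpha_i(\nu_d)^2\Big(\frac{1+\langle x,x'\rangle}{d+1}\Big)^i.$$
For $|T|=j$, the coefficient of $\chi_T(x)\chi_T(x')$ in this kernel is $\lambda_j$. Every summand contributes a nonnegative amount to it. Keeping only $i=j$ gives
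$$\lambda_j\ge\alpha_j(\nu_d)^2\,j!\,(d+1)^{-j}.$$

Write $\alpha_j(\nu)=\int\sigma(t)H_j(t/\nu)\varphi(t/\nu)\nu^{-1}dt$, with $\varphi$ the standard Gaussian density. For $\nu$ near $1$, the moment assumption justifies differentiation under the integral. The Hermite recurrences then give
$$\nu\alpha_j'(\nu)=j\alpha_j(\nu)+\sqrt{(j+1)(j+2)}\,\alpha_{j+2}(\nu).$$
Since $|\alpha_i(\nu)|\le\beta$, we get $|\alpha_j(\nu_d)-\alpha_j|\le(j+1)\beta/d$. For $j\le2\ell$, Definition 4 gives $|\alpha_j|\ge d^{-o(1)}$. Hence $\lambda_j\ge d^{-j-o(1)}$. ∎

**Proof of Corollary 7.** (i) By Lemma 16, $\lambda_{j+1}/\lambda_j=d^{-1+o(1)}$ uniformly for $j+1\le2\ell$.

If $P\le\ell-\frac12\log\ell$, then $\sqrt P\,2^P\le\log d$. Theorem 6(i) gives $K(S)\le d^{1/4}$, and Theorem 6(ii) bounds the gap by $d^{-1/4+o(1)}$.

For the lower bound, monotonicity lets us take $P=\lceil\ell+\frac12\log\ell+C\rceil\le2\ell$. With $k=\lfloor P/2\rfloor$,
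$$c\binom Pk\ge\frac{c\,2^P}{2\sqrt P}\ge\frac{c\,2^C}{3}\log d\ge2\log d$$
for a suitable $C$. The hypotheses of Theorem 5(ii) then hold for large $d$, and $\|g-\chi\|\ge1-\epsilon$.

(ii) We have $\lambda_j=\Theta(d^{-j})$ for $j\le k+1$. By Lemma 16, $\lambda_j=O(d^{-k-1})$ for $k<j\le d/2$.

Take $P=\lfloor c_kP_k\rfloor$. Since $D\le(P+1)^k$, a small enough $c_k$ ensures $D\log D\le\frac19\log d$. Theorem 6(iii) with $\eta=O(1/d)$ bounds the gap by $O(d^{2/9-1/2})\le d^{-1/4}$.

Now take $P=\lceil C_{k,\epsilon}P_k\rceil$. Then
$$\binom Pk\log\frac Pk=(1+o(1))\frac{C_{k,\epsilon}^k}{k\cdot k!}\log d,$$
so Theorem 5(ii) applies once $C_{k,\epsilon}$ is large enough. Monotonicity in $P$ completes the proof. ∎

### A.5 Proofs of Theorem 8 and Remark 9

Apply Proposition 14 with $\delta=1$ and $k=\lfloor P/2\rfloor$. For some $c>0$ and all large $P$,
$$\|p\|\ge|\hat p(T^*)|=2^{-k}\Gamma\ge2^{c2^P/\sqrt P}.$$
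Let $h_\pm=\pm p/\|p\|$. By (a), each is its own min-degree interpolator. By (b), their labels differ by at most $2/\|p\|$ on $S$.

Given the same history, the next vectors received under the two targets are Gaussians whose means differ by at most $2B/\|p\|$. By the chain rule, the Kullback–Leibler divergence between the two runs is at most $2JB^2/(\tau\|p\|)^2$. By Pinsker's inequality, their total variation distance is at most $\Delta=B\sqrt J/(\tau\|p\|)$.

Since $\|h_+-h_-\|=2$, the open unit balls around the two targets are disjoint. The two probabilities of landing in the correct ball therefore sum to at most $1+\Delta$. One of them is at most $(1+\Delta)/2$, which proves Theorem 8.

For Remark 9, take $h=1-2m_{Y^*}$. By (a) and (b), $\mathrm{MD}(h,S)=1-2p$. ∎

### A.6 Proof of Theorem 10

Let $E$ be the matrix $(m_T(x))$, with rows $x\in\{\pm1\}^P$ and columns $|T|\le k$. Call a set $X$ of points a *basis* if the row submatrix $E_X$ is square and invertible.

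**Lower bound.** Apply Proposition 14 with $\delta=1$. By (a), $S$ contains a basis $X$. We have $y\in X$, since otherwise $p$ would vanish on $X$. There are real numbers $\omega_x$ such that
$$q(T^*)=\sum_{x\in X}\omega_xq(x)\qquad\text{whenever }\deg q\le k.$$
Taking $q=p$ gives $|\omega_y|=\Gamma$. Let $q_0$ be the polynomial of degree at most $k$ with $q_0(x)=\operatorname{sgn}\omega_x$ on $X$.

Suppose that $q$ is an integer polynomial of degree at most $k$ with $\operatorname{sgn}q=\operatorname{sgn}q_0$. Then $2q+1$ takes odd integer values with the same signs, so
$$2q(T^*)+1=\sum_{x\in X}|\omega_x|\,|2q(x)+1|\ge\Gamma.$$
The weight of $q$ is therefore at least $(\Gamma-1)/2$. This proves the lower bound after decreasing $c$.

**Upper bound.** Apply Gram–Schmidt to the columns of $E$ in order of increasing $|T|$. By (1), this replaces $m_T$ with $(-2)^{-|T|}\chi_T$, whose squared Euclidean length is $2^{P-2|T|}$. By (5),
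$$\log\det E^\top E=\sum_{j\le k}(P-2j)\binom Pj=P\binom{P-1}{k}.$$
By the Cauchy–Binet formula, every maximal minor of $E$ has absolute value at most $V=2^{\frac P2\binom{P-1}k}$.

Let $b$ be the sign of a polynomial of degree at most $k$. Adding a small positive constant and rescaling shows that the polyhedron
$$\{q:\deg q\le k,\ b(x)q(x)\ge1\text{ for all }x\}$$
is nonempty. It contains no line, so it has a vertex $q$, and this vertex equals $b$ on some basis $X$.

By Cramer's rule, $q'=|\det E_X|\,q$ has integer coefficients, and each of its values is a signed sum of at most $2^P$ maximal minors of $E$. By (2), each coefficient is at most $2^{2P}V$ in absolute value. So the weight of $q'$ is at most $2^{3P}V$. ∎

### A.7 Proof of Proposition 11

Let $S$ be monotone. For $T\notin S$, the function $m_T$ vanishes on $S$. Counting dimensions shows that these functions form a basis of $I$. Hence $Q$ keeps exactly the Fourier coefficients indexed by sets outside $S$.

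Let $u=\sum_{T\notin S}\gamma_Tm_T$. By (1), $\gamma_T=(-2)^{|T|}\sum_{R\supseteq T}\hat u(R)$, and all these $R$ lie outside $S$. Thus
$$|\gamma_T|\,\|m_T\|\le2^{|T|}\,2^{(P-|T|)/2}\,\|Qu\|\,2^{-|T|/2}=2^{P/2}\|Qu\|.$$
Summing over $T$ gives $K(S)\le2^{3P/2}$.

For $\sigma(z)=e^z$, the kernel is proportional to $e^{\langle x,x'\rangle/d}$, and hence to $\prod_i(1+\eta x_ix_i')$ with $\eta=\tanh(1/d)$. So $\lambda_j=\eta^j\lambda_0$. If $P\le\frac15\log d$, Theorem 6(ii) bounds the gap by $4\sqrt P\,d^{-1/10}\to0$.

For the other direction, it suffices to take $P=\lceil2\log d\rceil$, since adding free bits preserves monotonicity. Hold out only the all-$(-1)$ pattern, and let $h=\chi_{[P]}$. Then $I$ is spanned by $u=(-2)^Pm_{[P]}$, which has norm $2^{P/2}$ and top coefficient $1$. We get
$$\mathrm{MD}(h,S)=h-u,\qquad\mathrm{RF}_\lambda(h,S)=h-\frac{\langle h,u\rangle_\lambda}{\|u\|_\lambda^2}\,u=h-(1+\eta)^{-P}u.$$
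Their distance is $(1-(1+\eta)^{-P})\,2^{P/2}\ge(1-o(1))P$, which tends to infinity. ∎
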